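# Pointwise Adaptive Estimation without Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pointwise selection among anisotropic kernel estimators relies on the commutativity of the kernels. We show that positivity can take its place, in the Gaussian white noise model on any standard probability space. For finitely many nonnegative kernels with invariant densities bounded above and below, we prove a pointwise oracle inequality with an extra squared logarithm. It holds for all bounded signals, outside a small set of points that does not depend on the signal. Its constant is polynomial in the number of kernels and in the inverse measure of this set. For invariant kernels on a homogeneous space, the set and the polynomial factor disappear. On every finite group, one estimator competes with all nonnegative convolution kernels up to a polylogarithmic factor. Conversely, a factor $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ can be unavoidable for two nonnegative kernels. If one of two kernels takes slightly negative values, uniformly consistent estimation can fail at every point.

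*Keywords and phrases:* Gaussian white noise, adaptive estimation, Goldenshluger–Lepski method, Markov kernels, pointwise risk.

*AMS subject classification:* 62G05, 62G20, 60J05.

## 1 Introduction

This paper asks when the better of two linear estimators can be mimicked at a point if their kernels have no algebraic relation to each other.

The method of Lepski (1990) applies to estimators that are ordered by their bias. Anisotropic estimators are not ordered. Kerkyacharian, Lepski and Picard (2001) and Klutchnikoff (2014) therefore compare two of them through a third one, which uses the larger bandwidth in each coordinate. With this device Klutchnikoff obtains the optimal adaptive rate over anisotropic Hölder spaces, which exceeds the minimax rate by a logarithmic factor.

Goldenshluger and Lepski (2008) extended the comparison to general collections of kernels that commute, and they describe this assumption as crucial. It also underlies the procedures of Juditsky, Lepski and Tsybakov (2009) and of Lepski and Rebelles (2020). Yet it usually fails for Nadaraya–Watson estimators on an irregular design, for smoothers built from different graphs or from dependent covariates, and for convolutions on a non-abelian group. One is led to ask whether the logarithmic price of pointwise adaptation is a consequence of commutativity.

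We prove that the price remains polylogarithmic for nonnegative kernels whose invariant densities are bounded above and below. No smoothness, ordering or geometric condition is imposed on the kernels.

- For a finite collection, an oracle inequality holds outside a small set of points fixed before the signal is chosen. Its constant is polynomial in the size of the collection and in the inverse measure of the set. For invariant kernels on a homogeneous space it holds everywhere, without this polynomial factor (Theorem 1).
- On a finite group, the collection may consist of all nonnegative convolution kernels (Theorem 2).
- An almost logarithmic loss can be necessary even for two kernels with equal variances, a case in which commuting kernels cost only a constant (Theorem 3).
- Without positivity the loss can be a power of the noise level, at every point (Theorem 4).

Section 2 introduces the framework and relates it to earlier work. Section 3 describes the procedure, and Section 4 states the results. They are proved in Section 5, apart from three lemmas that are left to the appendix.

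## 2 Selection among linear estimators

### 2.1 Statistical framework

Let $(\mathcal D,\mu)$ be a standard Borel probability space. We observe
$$Y(\mathrm dx)=f(x)\mu(\mathrm dx)+\varepsilon W(\mathrm dx),\qquad 0<\varepsilon\le 1/2,$$
where $W$ is a Gaussian white noise with intensity $\mu$. Gaussian regression on $n$ arbitrary design points is the case where $\mu$ is uniform on these points.

The signal $f$ is bounded, measurable and defined everywhere, and $\|f\|_\infty=\sup|f|$. Fix $q\ge1$. The risk at $t\in\mathcal D$ is
$$\mathcal R^{(q)}_\varepsilon(\tilde f,f,t)=\big(\mathbf E_f|\tilde f(t)-f(t)|^q\big)^{1/q}.$$
Unless stated otherwise, $C$ denotes constants that depend only on $q$.

A *kernel* is a measurable function $P$ on $\mathcal D^2$ such that $\int P(x,y)\mu(\mathrm dy)=1$ for every $x$, and
$$\sigma(P)=\sup_x\|P(x,\cdot)\|_2<\infty .$$
We write $Pf(x)=\int P(x,y)f(y)\mu(\mathrm dy)$ and $B_P(f)=\|Pf-f\|_\infty$. The linear estimator $\int P(t,y)Y(\mathrm dy)$ has risk at most $B_P(f)+C\varepsilon\sigma(P)$. In particular its risk is at most $C\varepsilon\sigma(P)$ over the class
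$$\Sigma(P)=\{f:\ \|f\|_\infty\le1,\ B_P(f)\le\varepsilon\sigma(P)\}.$$

### 2.2 Nonnegative kernels

**Definition 1.** *Let $A\ge1$. A kernel $P$ belongs to $\mathcal P(A)$ if $P\ge0$ and there is a probability density $\pi_P$ with $A^{-1}\le\pi_P\le A$ and*
$$\int\pi_P(x)P(x,y)\mu(\mathrm dx)=\pi_P(y),\qquad y\in\mathcal D .$$

Symmetric nonnegative kernels belong to $\mathcal P(1)$. They include regressograms, averages of regressograms, and the heat kernels and Laplacian regularizations of weighted graphs. A Nadaraya–Watson kernel $w(x,y)/d(x)$ with symmetric weights $w\ge0$ belongs to $\mathcal P(A)$ when $\sup d\le A\inf d$.

We call a collection of nonnegative kernels *homogeneous* if a group of $\mu$-preserving bijections $\tau$ acts transitively on $\mathcal D$ and each kernel satisfies $P(\tau x,\tau y)=P(x,y)$. Then $\int P(x,y)\mu(\mathrm dx)$ does not depend on $y$, so $P\in\mathcal P(1)$. The main example is given by the convolution kernels $[a](x,y)=a(x^{-1}y)$ on a compact metrizable group with its Haar measure.

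### 2.3 Comparison with previous results

If two nonnegative kernels $P$ and $Q$ commute, then
$$P+Q-PQ=I-(I-P)(I-Q)=I-(I-Q)(I-P) \tag{1}$$
has bias at most $2\,(B_P(f)\wedge B_Q(f))$. Its norm is at most $3\,(\sigma(P)\vee\sigma(Q))$. This identity is the basis of the Goldenshluger–Lepski rule. The adaptive filters of Juditsky and Nemirovski (2009) and Ostrovskii et al. (2018) likewise use the commutativity of convolution on the integers.

For general convex classes, Cai and Low (2004, 2005) express the cost of adaptation through a between-class modulus of continuity. Our problem is to bound this modulus when (1) is not available.

In quadratic loss, linear estimators can be aggregated without commutativity (Bellec, 2018). This gives a small error outside a set of points that depends on $f$, and hence no bound on the maximal risk at any given point. Theorem 4 shows that the distinction matters.

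## 3 Estimation procedure

### 3.1 Auxiliary kernels

The following substitute for (1) is the heart of the paper.

**Proposition 1.** *Let $P,Q\in\mathcal P(A)$ and $\sigma=\sigma(P)\vee\sigma(Q)$. Let $T\ge2$ be an integer, let $0<\eta<1$, and let*
$$\rho\ge765\,A^4\eta^{-2}\log_2^2(2T\sigma^2).$$
*For every $t$ outside a set of measure at most $\eta$, there is a function $K$ with $\|K\|_1\le\rho$ and $\|K\|_2\le\rho\sigma$ such that, for all bounded $f$,*
$$\Big|\int Kf\,\mathrm d\mu-f(t)\Big|\le\rho\Big(B_P(f)\wedge B_Q(f)+\frac{\|f\|_\infty}{T}\Big). \tag{2}$$

For a homogeneous pair we take $A=1$ and $\eta=1/2$. If $K$ satisfies (2) at $t$, then $K\circ\tau^{-1}$ satisfies it at $\tau t$, because $B_P(f\circ\tau)=B_P(f)$. The conclusion then holds at every point.

### 3.2 Selection rule

Let $T$ be the smallest power of two with $T\ge1/\varepsilon$. Consider $M\ge2$ kernels $P_\theta\in\mathcal P(A)$, $\theta\in\Theta$. Denote their biases and norms by $B_\theta$ and $\sigma_\theta$, and put $\sigma_*=\min\sigma_\theta$ and $\sigma^*=\max\sigma_\theta$.

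Apply Proposition 1 to each of the $M^2$ pairs, with $\eta/M^2$ in place of $\eta$ and with
$$\rho=765\,A^4M^4\eta^{-2}\log_2^2(2T\sigma^{*2}).$$
Let $\mathcal N$ be the union of the exceptional sets. For a homogeneous collection, take instead $\mathcal N=\emptyset$ and $\rho=3060\log_2^2(2T\sigma^{*2})$.

For $t\notin\mathcal N$ this gives functions $K_{\theta\theta'}$. Set
$$\hat f_{\theta\theta'}(t)=\int K_{\theta\theta'}\,\mathrm dY,\qquad S_\theta=\rho\,\varepsilon\sigma_\theta\sqrt{4\log M+2q\log(\sigma_\theta/\sigma_*)},$$
and define
$$\hat f(t)=\inf_{\theta}\,\sup_{\theta'}\big\{\hat f_{\theta\theta'}(t)+S_\theta-S_{\theta'}\big\}. \tag{3}$$
On $\mathcal N$ put $\hat f=0$. Pairwise estimators are combined in a similar way by Juditsky and Nemirovski (2020).

### 3.3 The case of a finite group

Let $\mathcal D$ be a group of order $n\ge2$ with the uniform measure. Write $a*b(y)=\int a(x)b(x^{-1}y)\mu(\mathrm dx)$, so that $[a][b]=[a*b]$.

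Let $\Theta$ index all nonnegative convolution kernels with rational values. Each has norm at most $\sqrt n$. Take $\rho=3060\log_2^2(2Tn)$, and let $K_{\theta\theta'}$ be the auxiliary function at the identity. We define $\check f$ by formula (3) with
$$\hat f_{\theta\theta'}(t)=\int (K_{\theta\theta'}*K_{\theta\theta'})(t^{-1}y)\,Y(\mathrm dy),\qquad S_\theta=C_1\rho^2\varepsilon\sigma_\theta\log^2n,$$
where $C_1$ is the constant of Lemma 3. The idea of squaring a kernel comes from adaptive filtering (Juditsky and Nemirovski, 2009).

## 4 Main results

**Theorem 1.** *Let $P_\theta$, $\theta\in\Theta$, be $M\ge2$ kernels of $\mathcal P(A)$, and let $0<\eta<1$. The set $\mathcal N$ has measure at most $\eta$ and depends only on the kernels, $A$, $\eta$ and $T$. For every $t\notin\mathcal N$ and every bounded $f$,*
$$\mathcal R^{(q)}_\varepsilon(\hat f,f,t)\le C\,\frac{A^4M^4}{\eta^2}\,\log^2\frac{\sigma^*}{\varepsilon}\left[\min_{\theta}\Big\{B_\theta(f)+\varepsilon\sigma_\theta\sqrt{\log\frac{M\sigma_\theta}{\sigma_*}}\Big\}+\varepsilon\|f\|_\infty\right].$$
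*If the collection is homogeneous, this holds at every $t$, with $A^4M^4/\eta^2$ replaced by $1$.*

**Theorem 2.** *On any group of order $n\ge2$, and for every $f$,*
$$\big(\mathbf E_f\|\check f-f\|_\infty^q\big)^{1/q}\le C\log^4\frac n\varepsilon\,\Big[\inf_P\big\{B_P(f)+\varepsilon\sigma(P)\log^2n\big\}+\varepsilon\|f\|_\infty\Big],$$
*where the infimum runs over all nonnegative convolution kernels.*

**Theorem 3.** *There is $c>0$ with the following property. For every small enough $\varepsilon$, some group of order at most $\varepsilon^{-2}$ carries two nonnegative convolution kernels with $\sigma(P)=\sigma(Q)=\sigma$ such that, at every $t$,*
$$\inf_{\tilde f}\ \sup_{f\in\Sigma(P)\cup\Sigma(Q)}\mathcal R^{(q)}_\varepsilon(\tilde f,f,t)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\,\varepsilon\sigma .$$

**Theorem 4.** *Fix $0<\gamma\le1$. For every small enough $\varepsilon$, some finite Heisenberg group carries two convolution kernels $P\ge0$ and $Q\ge-\gamma$ such that $\varepsilon\sigma(P)$ and $\varepsilon\sigma(Q)$ are at most $2\varepsilon^{1/3}$ and, at every $t$,*
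$$\inf_{\tilde f}\ \sup_{f\in\Sigma(P)\cup\Sigma(Q)}\mathcal R^{(q)}_\varepsilon(\tilde f,f,t)\ge\gamma/24 .$$

We apply Theorem 1 to the anisotropic Hölder spaces $\mathbb H_d(\beta,L)$ of Klutchnikoff (2014). A function belongs to this space if its restriction to every line parallel to the $i$th axis lies in the univariate Hölder ball of exponent $\beta_i$ and radius $L$. In particular it is bounded by $L$.

Let $\Phi_j:\mathcal D\to(\mathbb R/\mathbb Z)^{d_j}$, $j=1,\dots,m$, be measurable maps with $d_j\le d$. Assume that each $\Phi_j$ has a density $p_j$ with $A^{-1}\le p_j\le A$. Their joint law is arbitrary and may be singular. Put
$$\Sigma_j(\beta,L)=\{g\circ\Phi_j:\ g\in\mathbb H_{d_j}(\beta,L)\text{ periodic}\},\qquad N_\varepsilon(\beta)=\varepsilon^{2\bar\beta/(2\bar\beta+1)},$$
where $1/\bar\beta=\sum_i1/\beta_i$. Here $N_\varepsilon(\beta)$ is the classical minimax rate when $j$ and $\beta$ are known.

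**Corollary 1.** *There is an estimator $\hat f$ such that, for $\mu$-almost every $t$, and simultaneously for all $j$, all $\beta\in(0,2]^{d_j}$ and all $L>0$,*
$$\limsup_{\varepsilon\to0}\ \sup_{f\in\Sigma_j(\beta,L)}\frac{\mathcal R^{(q)}_\varepsilon(\hat f,f,t)}{N_\varepsilon(\beta)\log^{4d+7}(1/\varepsilon)}<\infty .$$

### 4.1 Remarks

First, Theorem 1 needs an exceptional set and some power of $M$. Take two copies of the complete bipartite graph $K_{m,m}$, and join a left vertex of the first to a right vertex of the second. Let $\mathcal D$ be the set of the $n=2m^2+1$ edges, with $n\le\varepsilon^{-2}$. Let $P$ average over edges with the same left end, and $Q$ over edges with the same right end. Then $\sigma=\sqrt{n/m}$.

The indicator that the left end lies in the first copy is fixed by $P$. The same indicator for the right end is fixed by $Q$, and the two differ only at the joining edge. Multiply both by $\varepsilon\sqrt n$. By (4) below, the risk at that edge is at least $\sqrt m\,\varepsilon\sigma/4$. Moving the joining edge to each of the $n$ points gives $M=2n$ kernels with a loss of order $M^{1/4}$ everywhere.

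Second, the condition on the invariant densities cannot be dropped. The end of §5.7 gives two nonnegative kernels for which uniform consistency fails at half of the points.

Third, Theorems 1 and 3 place the exponent of the logarithm between one and two for a homogeneous pair with equal norms. We do not determine it. Corollary 1 is restricted to $\beta_i\le2$ because the kernels are nonnegative.

Fourth, we describe the idea of Proposition 1. A signal that suits both kernels is almost harmonic for their mixture. We show that near a typical point such functions are governed by a number of parameters of order $\log^2(T\sigma)$. This recalls the finite-dimensionality theorem of Kleiner (2010) and the entropy method of Benjamini et al. (2015), but here there is no growth or ellipticity assumption. For two regressograms, $K$ is a flow in the bipartite graph of their cells, and the proposition is akin to the localization of electrical flows (Schild, Rao and Srivastava, 2018).

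## 5 Proofs

### 5.1 Basic notation

We identify a density with the measure it defines, and $\|\nu\|_1$ is the total variation of a signed measure $\nu$. We write $\nu P=\int P(x,\cdot)\nu(\mathrm dx)$. For a nonnegative kernel,
$$\|\nu P\|_1\le\|\nu\|_1,\qquad\|\nu P\|_2\le\sigma(P)\|\nu\|_1 .$$
Products and powers of kernels are compositions. The Euclidean norm of $\mathbb R^k$ is $|\cdot|$, and $e_1,\dots,e_k$ is its canonical basis.

If $\|f_0-f_1\|_2\le\varepsilon$, the two laws of $Y$ are at total variation distance less than $1/2$. Le Cam's two-point inequality then gives
$$\inf_{\tilde f}\max_{i=0,1}\mathcal R^{(q)}_\varepsilon(\tilde f,f_i,t)\ge\tfrac14|f_0(t)-f_1(t)|. \tag{4}$$

### 5.2 Auxiliary results

**Lemma 1.** *Let $\mathcal F_0\subset\mathcal G_1\subset\mathcal F_1\subset\dots\subset\mathcal G_m\subset\mathcal F_m$ be $\sigma$-fields, and let $(X_s)$ be a Markov chain with respect to $(\mathcal F_s)$. Let $\xi_s\in[-1,1]$ be $\mathcal F_s$-measurable, and put $\psi_{s,u}=\mathbf E[\xi_s\mid\mathcal G_s,X_u]$. Assume that, almost surely,*
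$$\sum_{u=s}^m\mathbf E\big[|\psi_{s,u}|\,\big|\,\mathcal G_s\big]\le\tfrac12,\qquad s=1,\dots,m .$$
*Then $g=\mathbf E[\xi_1+\dots+\xi_m\mid X_m]$ satisfies $\mathbf E\,2^{g}\le m+1$.*

**Lemma 2.** *Let $v$ be an integrable $\mathbb R^k$-valued function on a measure space. The function*
$$F(\Gamma)=\log\det\Gamma-\tfrac12\operatorname{t r}\Gamma^2-2\sqrt k\int|\Gamma v|$$
*has a unique maximizer among symmetric positive definite matrices. This maximizer satisfies $\Gamma\preceq I$ and*
$$\operatorname{tr}(I-\Gamma^2)=2\sqrt k\int|\Gamma v|,\qquad \int|\langle b,\Gamma v\rangle|\le\frac{|b|}2\quad(b\in\mathbb R^k).$$

**Lemma 3.** *On a group of order $n\ge2$, let $\mathcal A_\sigma=\{a:\|a\|_1\le1,\ \|a\|_2\le\sigma\}$. There is $C_1=C_1(q)$ such that*
$$\zeta=\sup_{1\le\sigma\le\sqrt n}\ \sup_{a\in\mathcal A_\sigma}\Big(\Big|\int a*a\,\mathrm dW\Big|-C_1\sigma\log^2n\Big)_+$$
*satisfies $\mathbf E\zeta^q\le C$.*

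### 5.3 Proof of Proposition 1

Put $\Lambda=\log_2(2T\sigma^2)$ and $k=\lceil16A^2\Lambda^2/\eta^2\rceil$. Then $45A^2k\le\rho$.

**Step 1. A Markov chain.** Let
$$\pi=\frac{\pi_P+\pi_Q}2,\qquad w=\frac{\pi_P}{\pi_P+\pi_Q},\qquad\bar w=1-w,$$
and note that $w\bar w\ge1/(4A^2)$. With $w$ and $\bar w$ evaluated at the first variable, define
$$R=wP+\bar wQ,\qquad\Delta=w\bar w(P-Q),\qquad H=R^2 .$$
The kernels $R$ and $H$ are nonnegative, leave $\pi$ invariant, and have norm at most $\sigma$. Moreover $|\Delta|\le R$.

Draw $X_0$ with density $\pi$. Given the past up to $X_{s-1}$, proceed as follows.

1. Draw $Z_s=(Z_{s,1},\dots,Z_{s,k})$ with independent coordinates of density $R(X_{s-1},\cdot)$.
2. Draw an independent uniform index $J_s\in\{1,\dots,k\}$.
3. Draw $X_s$ with density $R(Z_{s,J_s},\cdot)$.

Let $\mathcal G_s$ be the history up to $Z_s$, and $\mathcal F_s$ the history up to $X_s$. The chain $(X_s)$ is stationary with transition kernel $H$. All the $Z_s$ have the law of one exchangeable vector $Z$, whose coordinates have density $\pi$.

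For $z=(z_1,\dots,z_k)$ and $\ell\ge0$, define the $\mathbb R^k$-valued quantities
$$\xi_s=\frac{\Delta(Z_{s,J_s},X_s)}{R(Z_{s,J_s},X_s)}\,e_{J_s},\qquad v_\ell(z,y)=\frac1k\sum_{i=1}^k(\Delta H^\ell)(z_i,y)\,e_i .$$
Then $|\xi_s|\le1$ and $\int|v_\ell(z,\cdot)|\,\mathrm d\mu\le1$. For integrable $\phi$,
$$\mathbf E[\xi_s\phi(X_{s+\ell})\mid\mathcal G_s]=\int v_\ell(Z_s,y)\phi(y)\mu(\mathrm dy). \tag{5}$$

For each $z$, apply Lemma 2 to $(\ell,y)\mapsto v_\ell(z,y)$ on $\{0,\dots,T-1\}\times\mathcal D$. The resulting matrix $\Gamma(z)$ is unique. It is therefore measurable in $z$ and equivariant under permutations of the coordinates. With
$$V(z)=\sum_{\ell<T}\int|\Gamma(z)v_\ell(z,\cdot)|\,\mathrm d\mu,$$
the lemma gives
$$\operatorname{tr}(I-\Gamma^2(z))=2\sqrt k\,V(z),\qquad\sum_{\ell<T}\int|\langle b,\Gamma(z)v_\ell(z,\cdot)\rangle|\,\mathrm d\mu\le\frac{|b|}2 . \tag{6}$$

**Step 2. We show that $\mathbf EV(Z)\le\Lambda$.** Fix $y\in\mathcal D$. For $1\le s\le T-1$, let $b_s$ be the unit vector in the direction of $\Gamma(Z_s)v_{T-s}(Z_s,y)$, or zero if this vector vanishes. Put
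$$\xi^y_s=\langle b_s,\Gamma(Z_s)\xi_s\rangle\in[-1,1].$$
Since $b_s$ is $\mathcal G_s$-measurable, (5) gives
$$\mathbf E\Big[\big|\mathbf E[\xi_s^y\mid\mathcal G_s,X_u]\big|\ \Big|\ \mathcal G_s\Big]=\int\big|\langle b_s,\Gamma(Z_s)v_{u-s}(Z_s,\cdot)\rangle\big|\,\mathrm d\mu .$$
By (6), Lemma 1 applies with $m=T-1$. Thus $g=\mathbf E[\sum_s\xi_s^y\mid X_{T-1}]$ satisfies $\mathbf E2^g\le T$.

Now use (5) with $\phi=H(\cdot,y)$. By the choice of $b_s$,
$$\mathbf E\big[g\,H(X_{T-1},y)\big]=\sum_{\ell=1}^{T-1}\mathbf E\,|\Gamma(Z)v_\ell(Z,y)| .$$
The variable $h=H(X_{T-1},y)/\pi(y)$ is nonnegative with mean one. The entropy inequality $\mathbf E[gh]\le\log_2\mathbf E2^g+\mathbf E[h\log_2h]$ yields
$$\sum_{\ell=1}^{T-1}\mathbf E\,|\Gamma(Z)v_\ell(Z,y)|\le\pi(y)\log_2T+\int\pi(x)H(x,y)\log_2\frac{H(x,y)}{\pi(y)}\,\mu(\mathrm dx).$$

Integrate in $y$. By Jensen's inequality, $\int\pi\log_2\pi\,\mathrm d\mu\ge0$ and $\int H(x,\cdot)\log_2H(x,\cdot)\,\mathrm d\mu\le\log_2\sigma^2$. The term $\ell=0$ of $V$ is at most one. Hence
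$$\mathbf EV(Z)\le1+\log_2T+\log_2\sigma^2=\Lambda .$$

**Step 3. A linear relation at most points.** By exchangeability, (6) and Step 2,
$$\mathbf E\big[1-(\Gamma^2(Z))_{11}\big]\le2\Lambda/\sqrt k .$$
Let $\mathbf E^t$ be the conditional expectation given that the first coordinate of $Z$ equals $t$. Explicitly, draw $x$ with density $\pi(x)R(x,t)/\pi(t)$, then draw the other coordinates independently with density $R(x,\cdot)$. Under $\mathbf E^t$, each of these coordinates has a density of $L_2$-norm at most $\sigma$.

Put $p(t)=\mathbf E^t(\Gamma^2)_{11}\in[0,1]$. Markov's inequality and $\pi\ge1/A$ give
$$\mu\{p<1/2\}\le4A\Lambda/\sqrt k\le\eta .$$

Fix $t$ with $p(t)\ge1/2$. Writing $z_i$ for the coordinates of $Z$, define a signed measure $\kappa$ by
$$\delta_t-\kappa=\frac1{p(t)}\,\mathbf E^t\sum_{i=1}^k(\Gamma^2)_{1i}\,\delta_{z_i}.$$
Since $|(\Gamma^2)_{1i}|\le1$, the measure $\kappa$ has a density with $\|\kappa\|_1\le2k$ and $\|\kappa\|_2\le2k\sigma$.

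Let $\nu=(\delta_t-\kappa)\Delta$. We have
$$\sum_i(\Gamma^2)_{1i}(\Delta H^\ell)(z_i,\cdot)=k\,\langle\Gamma e_1,\Gamma v_\ell(z,\cdot)\rangle,\qquad|\Gamma e_1|\le1 .$$
So (6) gives $\sum_{\ell<T}\|\nu R^{2\ell}\|_1\le k$. As $\|\nu R^\ell\|_1$ is nonincreasing in $\ell$,
$$\sum_{\ell<2T}\|\nu R^\ell\|_1\le2k,\qquad\|\nu R^{2T}\|_1\le k/T .$$
The function $\alpha=\sum_{\ell<2T}\nu R^\ell$ therefore satisfies $\|\alpha\|_1\le2k$ and $\|\alpha\|_2\le\|\nu\|_2+2k\sigma\le5k\sigma$. By construction,
$$(\delta_t-\kappa)\Delta=\alpha(I-R)+\nu R^{2T}. \tag{7}$$

**Step 4. The auxiliary kernel.** Substitute in (7) the identities
$$\Delta=w\bar w\{(I-Q)-(I-P)\},\qquad I-R=w(I-P)+\bar w(I-Q),$$
and divide by $c=w(t)\bar w(t)\ge1/(4A^2)$. We obtain
$$(\delta_t-\varphi)(I-P)=(\delta_t-\varphi')(I-Q)-c^{-1}\nu R^{2T}, \tag{8}$$
where $\varphi=(w\bar w\kappa-w\alpha)/c$ and $\varphi'=(w\bar w\kappa+\bar w\alpha)/c$. Both functions have $L_1$-norm at most $16A^2k$ and $L_2$-norm at most $28A^2k\sigma$.

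Set
$$K=P(t,\cdot)+\varphi-\varphi P .$$
Then $\|K\|_1\le33A^2k$ and $\|K\|_2\le45A^2k\sigma$, and $\delta_t-K$ is the left-hand side of (8). Integrating $f$ against each side of (8) bounds $|f(t)-\int Kf\,\mathrm d\mu|$ by each of
$$17A^2k\,B_P(f)\qquad\text{and}\qquad17A^2k\,B_Q(f)+4A^2k\|f\|_\infty/T .$$
This proves (2). ∎

### 5.4 Proof of Theorem 1

We begin with a deterministic property of (3). Suppose that, for some $\theta_0$ and $r\ge0$,
$$|\hat f_{\theta\theta'}(t)-f(t)|\le r+S_\theta+S_{\theta'}\quad\text{whenever }\theta_0\in\{\theta,\theta'\}.$$
Choosing $\theta=\theta_0$ in (3) gives an upper bound, and choosing $\theta'=\theta_0$ gives a lower bound. Together they yield
$$|\hat f(t)-f(t)|\le r+2S_{\theta_0}. \tag{9}$$

Let $t\notin\mathcal N$ and
$$\zeta_0=\max_{\theta,\theta'}\Big(\varepsilon\Big|\int K_{\theta\theta'}\,\mathrm dW\Big|-S_\theta\vee S_{\theta'}\Big)_+ .$$
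For a standard normal variable $N$ and $\lambda\ge0$, we have $\mathbf E(|N|-\lambda)_+^q\le e^{-\lambda^2/2}\mathbf E|N|^q$. If $\sigma_\theta$ is the larger norm in a pair, this pair contributes to $\mathbf E\zeta_0^q$ at most
$$C(\rho\varepsilon\sigma_\theta)^qM^{-2}(\sigma_*/\sigma_\theta)^q .$$
Hence $\mathbf E\zeta_0^q\le C(\rho\varepsilon\sigma_*)^q$.

By (2), inequality (9) holds for every $\theta_0$ with $r=\rho(B_{\theta_0}(f)+\varepsilon\|f\|_\infty)+\zeta_0$. Finally $\log_2(2T\sigma^{*2})\le3\log_2(\sigma^*/\varepsilon)$, and both assertions follow. ∎

### 5.5 Proof of Theorem 2

Write $K=K_{\theta\theta'}$ and $\sigma=\sigma_\theta\vee\sigma_{\theta'}$. Translating (2) gives
$$\|f-[K]f\|_\infty\le\rho\big(B_\theta(f)\wedge B_{\theta'}(f)+\varepsilon\|f\|_\infty\big).$$
Since $I-[K*K]=(I+[K])(I-[K])$, squaring multiplies this bound by at most $2\rho$.

The function $K/\rho$ belongs to $\mathcal A_\sigma$. Let $\zeta_t$ be the variable of Lemma 3 for the noise translated by $t$. The proof in Appendix C gives the stronger bound $\mathbf E\zeta_t^q\le C/n$. Thus $\zeta^*=\max_t\zeta_t$ satisfies $\mathbf E(\zeta^*)^q\le C$.

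Inequality (9) now holds for all $t$ and $\theta_0$ at once, with
$$r=2\rho^2\big(B_{\theta_0}(f)+\varepsilon\|f\|_\infty\big)+\rho^2\varepsilon\zeta^* .$$
We have $\rho\le C\log^2(n/\varepsilon)$. Rational kernels are dense, and $B_P(f)$ and $\sigma(P)$ are continuous in $P$. The result follows. ∎

### 5.6 Proof of Theorem 3

We use a matrix group without short relations, in the manner of Margulis (1982). Let $r$ be the largest integer with $(2r^2)^{2r}\le1/\varepsilon$. Then $r\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Choose a prime $p\in[r^2,2r^2]$.

Among the $2\times2$ matrices over $\mathbb F_p[X]/(X^{r+1})$, consider the subgroups
$$H_1=\{I+aXE_{12}:a\in\mathbb F_p\},\qquad H_2=\{I+aXE_{21}:a\in\mathbb F_p\},$$
where $E_{ij}$ are the matrix units. Let $\mathcal D$ be the group they generate. Its elements are congruent to $I$ modulo $X$, so its order $n$ is at most $p^{4r}\le\varepsilon^{-2}$. Let $Pf(x)$ and $Qf(x)$ be the averages of $f$ over $xH_1$ and $xH_2$. Both kernels have norm $\sigma=\sqrt{n/p}$.

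Form the bipartite graph whose vertices are these cosets, and in which each $x\in\mathcal D$ is an edge from $xH_1$ to $xH_2$. A cycle of length $j$ gives a product of $j$ nontrivial elements, taken alternately from $H_1$ and $H_2$, which equals $I$. For $j\le r$ this is impossible, since the coefficient of $X^j$ in such a product is not zero.

Delete the edge $t$. Let $\chi(v)$ be the distance from the vertex $v$ to $tH_2$ in the remaining graph, truncated at $r$. Then $\chi(tH_1)=r$ and $\chi(tH_2)=0$, while $\chi$ changes by at most one along every other edge. With $\delta=\varepsilon\sigma/2$, put
$$f_0(x)=\delta\chi(xH_1),\qquad f_1=f_0-r\delta\mathbf 1_{\{t\}} .$$

We have $B_P(f_0)=0$. Also $|f_1(x)-\delta\chi(xH_2)|\le\delta$ for every $x$, so $B_Q(f_1)\le2\delta=\varepsilon\sigma$. Both functions are bounded by $r\delta\le\varepsilon\sqrt n\le1$, and $\|f_0-f_1\|_2=r\delta/\sqrt n\le\varepsilon$. By (4), the risk is at least $r\varepsilon\sigma/8$. ∎

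### 5.7 Proof of Theorem 4

For small $\varepsilon$ there is a prime $p\ge37$ with $p\le(\gamma/(2\varepsilon))^{2/3}\le2p$. Then $h=\varepsilon p^{3/2}$ lies in $[\gamma/6,\gamma/2]$.

Let $\mathcal D$ be the group of the $p^3$ maps $(u,v)\mapsto(u+a,\ v+bu+c)$ of $\mathbb F_p^2$. Let $o$ be the origin and $\mathcal C=\{(s,s^3):s\in\mathbb F_p\}$. Such a map sends $(s,s^3)$ into $\mathcal C$ exactly when
$$3as^2+(3a^2-b)s+a^3-c=0 .$$
This polynomial is nonzero unless the map is the identity. Hence $|x(\mathcal C)\cap t(\mathcal C)|\le2$ for $x\ne t$.

Define the convolution kernels
$$P(x,y)=p^2\mathbf 1\{y(o)=x(o)\},\qquad U(x,y)=p\,\mathbf 1\{y(o)\in x(\mathcal C)\},\qquad Q=P+\gamma(U-1).$$
Then $Q\ge-\gamma$ and $\sigma(P)=p$. Since $\|U(x,\cdot)-1\|_2\le\sqrt p$, we have $p/2\le\sigma(Q)\le2p$. Moreover $\varepsilon p\le\varepsilon^{1/3}$.

Let $\chi(x)=\mathbf 1\{x(o)\in t(\mathcal C)\}$. Then $P\chi=\chi$, $\int\chi\,\mathrm d\mu=1/p$ and $U\chi(x)=|x(\mathcal C)\cap t(\mathcal C)|/p$. Therefore
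$$\|U\chi-1/p-\mathbf 1_{\{t\}}\|_\infty\le1/p. \tag{10}$$

Take $f_0=h\chi/\gamma$ and $f_1=f_0+h\mathbf 1_{\{t\}}$. Both are bounded by one, $B_P(f_0)=0$, and
$$Qf_1-f_1=h\big(U\chi-1/p-\mathbf 1_{\{t\}}\big)+hQ\mathbf 1_{\{t\}} .$$
As $|Q\mathbf 1_{\{t\}}|\le2/p$, we get $B_Q(f_1)\le3\varepsilon\sqrt p\le\varepsilon\sigma(Q)$. Finally $\|f_0-f_1\|_2=\varepsilon$, and (4) gives the lower bound $h/4\ge\gamma/24$. ∎

To justify the second remark of §4.1, take $\gamma=1$ and work on $\mathcal D\times\{0,1\}$. Let both kernels act as $P$ within $\mathcal D\times\{0\}$. From $(x,1)$, let them average over $\mathcal D\times\{0\}$, the first uniformly and the second with weights $U(x,\cdot)$. Both are nonnegative, with norm $\sqrt2\,p$.

Put $f_0=h\chi$ on $\mathcal D\times\{0\}$ and $f_0=h/p$ on $\mathcal D\times\{1\}$, and let $f_1=f_0+h\mathbf 1_{\{(t,1)\}}$. The first kernel fixes $f_0$. By (10), the second has bias at most $\varepsilon\sqrt p$ on $f_1$. By (4), the maximal risk at $(t,1)$ is at least $1/24$.

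### 5.8 Proof of Corollary 1

For $h\in\{1,2^{-1},\dots,T^{-2}\}^{d_j}$, let $\omega_h$ be the uniform density on the centred box of the torus with sides $h_i$. Put
$$P_{j,h}(x,y)=\frac{\omega_h(\Phi_j(x)-\Phi_j(y))}{p_j(\Phi_j(y))}.$$
This kernel belongs to $\mathcal P(A)$, with invariant density $1/(p_j\circ\Phi_j)$, and $\sigma^2(P_{j,h})\le A/\prod_ih_i$.

It maps $g\circ\Phi_j$ to $(\omega_h*g)\circ\Phi_j$. Smooth one coordinate at a time. Since $\omega_h$ is symmetric and $\beta_i\le2$, the bias on $\Sigma_j(\beta,L)$ is at most $L\sum_ih_i^{\beta_i}$.

We have $N_\varepsilon(\beta)^{1/\beta_i}\ge\varepsilon^2\ge T^{-2}$. The grid therefore contains a bandwidth with each $h_i$ within a factor two of $N_\varepsilon(\beta)^{1/\beta_i}$. For it, both the bias and $\varepsilon\sigma(P_{j,h})$ are $O(N_\varepsilon(\beta))$.

Write $T=2^s$ with $s\ge2$, and apply Theorem 1 with $\eta=s^{-2}$. Here $M\le m(2s+1)^d$ and $\sigma^*\le\sqrt A\,T^d$. Outside $\mathcal N$ the risk is thus $O(s^{4d+7}N_\varepsilon(\beta))$. The set $\mathcal N$ depends on $\varepsilon$ only through $s$, and it does not depend on $j$, $\beta$ or $L$. By the Borel–Cantelli lemma, almost every $t$ belongs to only finitely many of these sets. ∎

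## A Proof of Lemma 1

We cancel positive against negative mass as the chain evolves, as in the maximal coupling of Griffeath (1975). We then count what survives, as in the lemma of Khas'minskii (1959).

Fix $s$. For $s\le u\le m$ we construct $\mathcal F_u$-measurable variables $\omega_{s,u}\in[-1,1]$ such that $|\omega_{s,u}|$ is nonincreasing in $u$ and
$$\mathbf E[\omega_{s,u}^\pm\mid\mathcal G_s,X_u]=\psi_{s,u}^\pm. \tag{11}$$
Here the superscripts denote positive and negative parts.

Start with $\omega_{s,s}=\psi_{s,s}$. Given $\omega_{s,u-1}$, put $a^\pm=\mathbf E[\omega^\pm_{s,u-1}\mid\mathcal G_s,X_u]$. The variable $\omega_{s,u-1}-\xi_s$ is $\mathcal F_{u-1}$-measurable and has conditional mean zero given $(\mathcal G_s,X_{u-1})$. By the Markov property, it also has conditional mean zero given $(\mathcal G_s,X_u)$. Hence $a^+-a^-=\psi_{s,u}$, and so $\psi_{s,u}^\pm\le a^\pm$. With $0/0=0$, the variable
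$$\omega_{s,u}=\omega^+_{s,u-1}\frac{\psi^+_{s,u}}{a^+}-\omega^-_{s,u-1}\frac{\psi^-_{s,u}}{a^-}$$
has the required properties.

By (11) and the hypothesis,
$$\mathbf E\Big[\sum_{u=s}^m|\omega_{s,u}|\ \Big|\ \mathcal F_{s-1}\Big]\le\tfrac12. \tag{12}$$
Also by (11), $g=\mathbf E[\sum_s\omega_{s,m}\mid X_m]$. Jensen's inequality and the bound $2^x\le1+x$ on $[0,1]$ give
$$\mathbf E2^g\le\mathbf E\prod_{s=1}^m(1+|\omega_{s,m}|)\le1+\sum_{s=1}^m\sum_{p\ge1}\mathbf E\,\Xi_p(s),$$
where
$$\Xi_p(s)=\sum_{s=s_1<\dots<s_{p+1}\le m+1}\ \prod_{i=1}^p|\omega_{s_i,\,s_{i+1}-1}| .$$
For the second inequality, expand the product, take $s_{p+1}=m+1$, and use $|\omega_{s_i,m}|\le|\omega_{s_i,s_{i+1}-1}|$.

With $\Xi_0=1$, we have $\Xi_p(s)=\sum_{u=s}^m|\omega_{s,u}|\,\Xi_{p-1}(u+1)$. Condition each term on $\mathcal F_u$ and apply (12). By induction on $p$, $\mathbf E[\Xi_p(s)\mid\mathcal F_{s-1}]\le2^{-p}$. Therefore $\mathbf E2^g\le1+m$. ∎

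## B Proof of Lemma 2

This is a penalized form of the change of density of Lewis (1978). The function $F$ is strictly concave. It tends to $-\infty$ at infinity and at the boundary of the cone. It therefore has a unique maximizer $\Gamma$.

Extend $F$ to all invertible matrices $G$, using $\log|\det G|$ and $\operatorname{tr}G^\top G$. The extension depends only on $G^\top G$, so $\Gamma$ still maximizes it. Differentiating $F((I+sG)\Gamma)$ at $s=0$, for every matrix $G$, gives
$$\Gamma^2+2\sqrt k\int_{v\ne0}\frac{(\Gamma v)(\Gamma v)^\top}{|\Gamma v|}=I .$$
Thus $\Gamma\preceq I$. Taking traces gives the stated equality, and in particular $\int|\Gamma v|\le\sqrt k/2$. By the Cauchy–Schwarz inequality,
$$\Big(\int|\langle b,\Gamma v\rangle|\Big)^2\le\int|\Gamma v|\int_{v\neq0}\frac{\langle b,\Gamma v\rangle^2}{|\Gamma v|}\le\frac{\sqrt k}2\cdot\frac{|b|^2}{2\sqrt k}=\frac{|b|^2}4 .\qquad∎$$

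## C Proof of Lemma 3

We prove that $\mathbf E\zeta^q\le C/n$. The argument is that of Rudelson and Vershynin (2008), with the operator norm in place of the Fourier supremum norm.

The operator $[a]$ has Hilbert–Schmidt norm $\|a\|_2$. Hence, for $a,b\in\mathcal A_\sigma$,
$$\|a*a-b*b\|_2\le2\sigma\,\|[a]-[b]\|_{\rm op}.$$

Since $\|a\|_1\le1$, the operator $[a]$ is the mean of a random matrix that is either zero or plus or minus one of the $n$ translation matrices. Let $0<u\le1$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), an average of $m$ independent copies is farther than $u$ from $[a]$ with probability at most $2n\,e^{-mu^2/10}$. This is less than one for some $m\le Cu^{-2}\log n$. There are at most $(2n+1)^m$ possible averages.

A volume argument in the $L_1$-norm also gives a cover by $(3/u)^n$ balls of radius $u$. So $\{a*a:a\in\mathcal A_\sigma\}$ can be covered by sets of $L_2$-diameter $4\sigma u$ whose number has logarithm at most
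$$\min\{Cu^{-2}\log^2n,\ n\log(3/u)\}.$$
For $G_\sigma=\sup_{a\in\mathcal A_\sigma}|\int a*a\,\mathrm dW|$, Dudley's entropy bound gives
$$\mathbf EG_\sigma\le C\sigma\Big(\int_0^{1/\sqrt n}\sqrt{n\log(3/u)}\,\mathrm du+\log n\int_{1/\sqrt n}^1\frac{\mathrm du}u\Big)\le C\sigma\log^2n .$$

Since $\|a*a\|_2\le\sigma$, Gaussian concentration gives $\mathbf P(G_\sigma>\mathbf EG_\sigma+\sigma x)\le e^{-x^2/2}$. Take $x^2=2(q+2)\log(2n)$. For $\sigma\le2\sqrt n$,
$$\mathbf E(G_\sigma-\mathbf EG_\sigma-\sigma x)_+^q\le C\sigma^q(2n)^{-q-2}\le Cn^{-2}.$$
Round $\sigma$ up to a power of two and sum over the at most $2n$ resulting values. For $C_1$ large enough, this gives $\mathbf E\zeta^q\le C/n$. ∎
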